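# How Much Volatility Can Bubble Dating Withstand? Sharp Limits and an Adaptive Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Wells (2026) study consistent date-stamping of a bubble with root $1+c/n^\alpha$ when the accumulated innovation variance is asymptotically linear in time. We determine how far that restriction can be relaxed. Suppose volatility is exogenous, and let $e^{G_n}$ bound the factor by which accumulated variance grows during monitoring. Their assumptions keep this factor bounded. We prove that origination and collapse can be dated consistently, uniformly over such paths, if and only if $G_n=o\big(n\log(1+n^{1-2\alpha})\big)$. One sign-based estimator is consistent on this whole region and attains the minimax rate. It needs no moments, no smoothness of volatility, and no knowledge of $c$, $\alpha$ or $G_n$. A real-time version controls false alarms in finite samples under any volatility process. Feedback from prices to volatility changes the answer: for $\alpha>1/2$, the tolerable ratio of largest to smallest volatility falls from $\exp\{o(n^{2-2\alpha})\}$ to $n^{3(1-\alpha)/2}$, up to a logarithmic factor.

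## 1 Introduction

Speculative episodes, including the recent run-up in AI-related equities, tend to occur when volatility is changing quickly. A large price movement may then reflect an explosive root or simply larger shocks. A dating method must separate the two, so it matters how much volatility can change before separation becomes impossible.

The recursive procedures of Phillips, Wu and Yu (2011) and Phillips, Shi and Yu (2015) date a mildly explosive episode by the threshold crossings of Dickey–Fuller statistics. Least-squares dating was studied by Harvey, Leybourne and Sollis (2017), Pang et al. (2018) and Pang, Du and Chong (2021). Least squares finds the collapse date exactly. It finds the origination date exactly when $\alpha<1/2$, and with error $O_p(n^{2\alpha-1})$ otherwise. Kurozumi and Skrobotov (2023a) note that these orders persist under a deterministic volatility function bounded above and away from zero, and Kurozumi and Skrobotov (2023b) propose a weighted version. Harvey, Leybourne and Zu (2020) develop sign-based tests and date estimators for deterministically time-varying volatility.

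Sarkar and Wells (2026), henceforth SW, allow volatility to be stochastic. Their main results concern the consistency of the origination and collapse fractions obtained from their SV-ADF statistic. Their Assumptions 1–2 imply that, for some constants $v_n$,

$$
v_n^{-1}\sum_{t\le nr}\sigma_t^2\xrightarrow{p} r\qquad\text{for every } r\in(0,1]. \tag{1}
$$

In all these dating results, accumulated variance grows by a bounded factor after an initial fraction of the sample. To our knowledge, the amount of growth compatible with consistent dating has not been determined.

### 1.1 Our Contributions

First, we give a finite-sample error bound for both dates that holds for every exogenous volatility path (Theorem 3.4). It recovers the least-squares rates when volatility is bounded. A real-time rule has a similar guarantee, and its false-alarm bound needs no restriction on volatility (Theorems 3.1 and 3.3).

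Second, we replace (1) by a necessary and sufficient growth condition (Theorem 4.1). The theorem also gives minimax rates and a sharp threshold for exact recovery of the collapse date. The lower bounds apply even when the volatility path and the root are known. The SV-ADF date can fail far inside the feasible region (Proposition 4.2).

Finally, we let volatility react to past prices (Theorem 4.3). The real-time rule remains consistent under the assumptions of SW, and we locate the limits of dating in this case too. The table shows the volatility that consistent dating can tolerate.

| Volatility | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Exogenous | $G_n=o(n\log n)$ | $G_n=o(n)$ | $G_n=o(n^{2-2\alpha})$ |
| Feedback, $1\le\sigma_t\le R_n$ | $\log R_n=o(n\log n)$ | not determined here | $R_n$ up to $n^{3(1-\alpha)/2}$, within a factor $\log^2n$ |

The procedure is assembled from known ideas. Exact sign tests for random walks appear in Campbell and Dufour (1995) and So and Shin (2001). Scale-dependent thresholds follow Dümbgen and Spokoiny (2001), and multiscale sign inference for medians is developed by Dümbgen and Johns (2004) and Fryzlewicz (2024). Shekhar and Ramdas (2023) detect a change through incompatible confidence sets. Our contribution is the analysis under unrestricted volatility, together with the matching impossibility results.

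Section 2 presents the model and statistics. Section 3 develops the date estimators, Section 4 establishes the limits of dating, and Section 5 concludes. All theorems are proved in the Appendix.

### 1.2 Mathematical Notations

Intervals of dates contain integers only, and $|I|$ is the number of dates in $I$. We put $\operatorname{sgn}(0)=0$, $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The constants $C$ and $c_0$ are positive and may change from line to line.

## 2 Explosive Bubbles under Unrestricted Volatility

We use the dating model of SW. With $B=[\tau_e,\tau_f]$ and $0<\rho\le1$,

$$
X_t=(1+\rho_t)X_{t-1}+\sigma_t\varepsilon_t,\qquad \rho_t=\rho\,\mathbf 1\{t\in B\},\qquad t=1,\dots,n. \tag{2}
$$

Monitoring starts after $\tau_0=\lfloor nr_0\rfloor\ge1$, and $\tau_0<\tau_e\le\tau_f<n$. In asymptotic statements, $\rho=cn^{-\alpha}$ with $c>0$ and $\alpha\in(0,1)$, and $(\tau_e,\tau_f)/n\to(r_e,r_f)$ with $0<r_0<r_e<r_f<1$.

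**Assumption 1.** For some filtration $(\mathcal F_t)$, $X_0$ is $\mathcal F_0$-measurable and $\sigma_t\in(0,\infty)$ is $\mathcal F_{t-1}$-measurable. The innovation $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Its law does not depend on $t$ or $n$ and has median zero. It has a density that is at most $K$ everywhere and at least $1/K$ on $[-1,1]$.

This assumption is maintained throughout. It covers the Gaussian innovations of SW, as well as skewed and heavy-tailed laws. Volatility is *exogenous* if the whole path $(\sigma_t)$ is $\mathcal F_0$-measurable, as can be arranged when it and $X_0$ are jointly independent of the innovations. In that case probabilities are conditional on $\mathcal F_0$.

For $t>\tau_0$ we have $X_{t-1}\ne0$ almost surely. The return is

$$
Y_t:=\frac{X_t-X_{t-1}}{X_{t-1}}=\rho_t+\frac{e_t}{q_t},\qquad e_t:=\operatorname{sgn}(X_{t-1})\,\varepsilon_t,\qquad q_t:=\frac{|X_{t-1}|}{\sigma_t}. \tag{3}
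$$

Its conditional median is $\rho_t$ whatever the volatility.

A *block* is an interval $(i2^j,(i+1)2^j]\subset(\tau_0,n]$ with integers $i,j\ge0$. Any $k$ consecutive dates in $(\tau_0,n]$ contain a block of length greater than $k/4$. Fix $\beta\in(0,1)$ and define

$$
S_I(y)=\sum_{t\in I}\operatorname{sgn}(Y_t-y),\qquad \ell_k=\log\frac{4n^2}{\beta k^2},\qquad h_k=\sqrt{2k\ell_k},
$$

$$
L_I=\sup\{y:S_I(y)>h_{|I|}\},\qquad U_I=\inf\{y:S_I(y)<-h_{|I|}\}.
$$

When finite, $L_I$ and $U_I$ are order statistics of the returns in $I$. They are simultaneous confidence limits for the excess root.

**Theorem 2.1.** *With probability at least $1-\beta$, every block $I$ satisfies $L_I\le\max_{t\in I}\rho_t$ and $U_I\ge\min_{t\in I}\rho_t$. This includes the case without a bubble, $B=\emptyset$.*

## 3 Estimation and Inference for the Bubble Dates

### 3.1 Date-Stamping in Real Time

Let $\bar L_t$ be the largest $L_I$ over blocks $I\subset(\tau_0,t]$. Define the stopping times

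$$
\hat\tau_e=\inf\{t:\bar L_t>0\},\qquad 
\hat\tau_f=\inf\{t:U_I<\bar L_t\text{ for some block }I\subset(\hat\tau_e,t]\}. \tag{4}
$$

As in SW, the two dates have different thresholds. Here collapse requires evidence that the root has fallen below a value already established, so a surge in noise is not mistaken for a collapse.

**Theorem 3.1.** *On the event of Theorem 2.1, $\hat\tau_e\ge\tau_e$ and $\hat\tau_f>\tau_f$. If there is no bubble, then $\hat\tau_e=\infty$ on that event.*

Power depends on the signal in an interval $I=(s,s+k]$, which we compare with the growth of accumulated variance. Put

$$
A(I)=\sum_{t\in I}\min(\rho q_t,1),\qquad V_t=\sum_{j\le t}\sigma_j^2,\qquad g(I)=\log\frac{V_{s+k}}{V_s},
$$

$$
\varphi(x)=\frac{\rho}{\sqrt{e^x-1+\rho^2}},\qquad \psi(k)=k\log(1+k\rho^2).
$$

The *resolution* of a volatility path is

$$
N=\min\{k\ge1:\ g(I)\le\psi(k)\text{ for every interval }I\subset(\tau_0,n]\text{ of length }k\}. \tag{5}
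$$

It is defined for every path, and $N\le n$.

**Lemma 3.2.** *Let volatility be exogenous, let $I\subset(\tau_0,n]$ be an interval of length $k$, and let $\eta>0$. With probability at least $1-6K\eta$,*

$$
A(I)\ge\frac\eta2\,k\,\varphi\!\left(\frac{g(I)}k\right),\qquad\text{and, if } k\ge N,\qquad A(I)\ge\frac{\eta k}{\sqrt{32N}} .
$$

The lemma captures the mechanism behind our results. A large shock hides the bubble for one period, but it also enters the price level and so enlarges the signal $\rho X_{t-1}$ in later periods. To hide a bubble for long, exogenous volatility must keep growing geometrically.

**Theorem 3.3.** *Let volatility be exogenous and $1\le k\le\min(|B|,n-\tau_f)$. Let $g$ be the larger of $g([\tau_e,\tau_e+k))$ and $g((\tau_f,\tau_f+k])$, and put $J=k\varphi(4g/k)^2$. Then*

$$
\mathbb P\big(\tau_e\le\hat\tau_e<\tau_e+k,\ \ \tau_f<\hat\tau_f\le\tau_f+k\big)\ \ge\ 1-2\beta-272K^2\sqrt{\ell_{k/4}/J}.
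$$

**Remark 1.** Suppose $\log\sigma_t^2$ is an exogenous driftless Gaussian random walk, a case excluded by (1). Take $\beta=1/n$ and any $k=o(n)$ with $k/\log n\to\infty$. By Donsker's theorem, the maximum of the walk before either date exceeds its maximum over the next $k$ periods by more than $n^{1/3}$, with probability tending to one. Then $g\le k e^{-n^{1/3}}$ and $J\sim k$. Both delays are therefore $O_p(\log n)$ for every $\alpha\in(0,1)$. Extreme persistence in volatility can thus make dating easier.

### 3.2 Retrospective Date-Stamping

With the full sample available, we classify each return against half the estimated excess root:

$$
(\tilde\tau_e,\tilde\tau_f)\in\operatorname*{arg\,max}_{\tau_0<s\le s'\le n}\ \sum_{t=s}^{s'}Z_t,\qquad Z_t=\operatorname{sgn}\big(Y_t-\bar L_n/2\big). \tag{6}
$$

Here $\beta$ is fixed, say $\beta=1/2$, so there is no tuning sequence. Define $W_0=0$ and $W_t=(1+\rho_t)^2W_{t-1}+\sigma_t^2$. Note that $W_t\ge V_t$.

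**Theorem 3.4.** *Let volatility be exogenous and $|B|\ge\kappa n$ for some $\kappa>0$.*

1. *There is a constant $C$, depending only on $(K,\beta,\kappa)$, such that for every $n$, every $\rho\in(0,1]$, every volatility path and every $M\ge1$,*
$$
\mathbb P\Big(\max\{|\tilde\tau_e-\tau_e|,\ |\tilde\tau_f-\tau_f|\}\ge MN\Big)\le CM^{-1/7}.
$$

2. *Let $\tau$ be either date and $\tilde\tau$ its estimator. Along a sequence of paths, suppose there are integers $w_n\le n$ with $w_n/N\to\infty$ and $\Lambda_n/w_n\to\infty$, where*
$$
\Lambda_n=\min\big\{\rho\sqrt{W_{t-1}}/\sigma_t:\ \tau_0<t\le n,\ |t-\tau|\le w_n\big\}.
$$
*Then $\mathbb P(\tilde\tau=\tau)\to1$.*

**Remark 2.** If $\sigma_t$ is bounded above and away from zero, then $V_{s+k}/V_s\le1+Ck/n$ for $s\ge\tau_0$. Since $e^{\psi(k)}\ge1+k^2\rho^2$, we get $N=O(1+n^{2\alpha-1})$. For $\alpha<1/2$, part 2 with $w_n=\lceil\log n\rceil$ gives the origination date exactly. The collapse date is exact for all $\alpha$ by Theorem 4.1(3) below. Robustness therefore costs nothing in rate relative to least squares.

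## 4 The Limits of Date-Stamping

### 4.1 Exogenous Volatility

Let $\mathcal V(G)$ be the class of all volatility paths with $\log(V_n/V_{\tau_0})\le G$. These paths may have arbitrary jumps, spikes and troughs.

Call a date *unresolvable at scale $m$* in a class if the class contains a deterministic path with the following property. For standard Gaussian innovations and $X_0=0$, every estimator of that date errs by at least $m/2$ with probability at least $1/4$, either at the given dates or when that date is postponed by $m$ periods. The estimator may know the path, $\rho$ and the other date.

Our main result is the following.

**Theorem 4.1.** *Let $G_n\ge1$, let $m_n>0$ solve $\psi(m_n)=G_n$, and put $\Gamma_n=2c(r_f-r_e)n^{1-\alpha}$. Fix $\theta\in(0,1)$. The upper bounds below are uniform over exogenous paths in $\mathcal V(G_n)$. The lower bounds hold in that class for some $\theta'>0$ and all large $n$.*

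1. *Suppose $G_n=o(\psi(n))$. Then $m_n=o(n)$, and both retrospective errors are $O_p(m_n)$. The origination date is unresolvable at scale $\lfloor m_n/2\rfloor$. The real-time estimators satisfy $(\hat\tau_e,\hat\tau_f)/n\xrightarrow{p}(r_e,r_f)$ whenever*
$$
\beta_n\to0\qquad\text{and}\qquad \Big(\frac{G_n}{\psi(n)}+\frac1n\Big)\log\frac1{\beta_n}\to0 .
$$

2. *If $G_n\ge\theta\psi(n)$, both dates are unresolvable at scale $\lfloor\theta'n\rfloor$.*

3. *If $G_n\le(1-\theta)\Gamma_n$, then $\mathbb P(\tilde\tau_f=\tau_f)\to1$. If $(1+\theta)\Gamma_n\le G_n=o(\psi(n))$, the collapse date is unresolvable at scale $\lfloor\theta'm_n\rfloor$.*

Part 2 also applies along subsequences. Uniformly consistent dating is therefore possible exactly when

$$
G_n=o(\psi(n)),\qquad \psi(n)\asymp n\log(1+n^{1-2\alpha}).
$$

**Remark 3.** The minimax rate for origination is $m_n$, and $m_n\asymp n^\alpha\sqrt{G_n}$ when $G_n\le n^{2\alpha}$. The bubble multiplies the price by about $e^{\Gamma_n/2}$. For $\alpha>1/2$ the critical value $\psi(n)$ is of order $\Gamma_n^2$, so dating remains possible when volatility grows far faster than the bubble. For random exogenous volatility, conditioning shows that $\log(V_n/V_{\tau_0})=o_p(\psi(n))$ suffices. Under (1), this quantity converges to $\log(1/r_0)$.

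The enlarged region cannot be reached by a sharper analysis of the SW estimator. Their preferred statistic is $\tau(\hat\delta(\tau)-1)$, where $\hat\delta(\tau)$ is the least-squares slope of $X_t$ on $X_{t-1}$ and a constant over $t\le\tau$. Their origination theorem admits critical values of order $o(n^{1-\alpha})$.

**Proposition 4.2.** *Let the innovations be standard Gaussian, $X_0=0$ and $r_*\in(r_0,r_e)$. There are paths in $\mathcal V(3\log n+C)$ for which this statistic, with any critical values of order $O(n)$, signals origination by time $nr_*$ with probability at least $1/2-o(1)$.*

### 4.2 Volatility with Feedback

We now allow $\sigma_t$ to depend on past innovations, as it does under leverage and GARCH effects.

**Theorem 4.3.** *Let the innovations be standard Gaussian, and let $1/n\le\beta_n\to0$. Call rule (4) consistent if $(\hat\tau_e,\hat\tau_f)/n\xrightarrow{p}(r_e,r_f)$.*

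1. *If (1) holds and $X_0=o_p(\sqrt{v_n})$, the rule is consistent for every $\alpha\in(0,1)$.*

*In the remaining parts, $X_0=0$ and volatility is restricted only by $1\le\sigma_t\le R_n$.*

2. *Let $\alpha>1/2$. The rule is consistent if $R_n=o\big((n\rho)^{3/2}/\log^2n\big)$. If $R_n/(n\rho)^{3/2}\to\infty$, there is a specification $\sigma_t=s_n(X_{t-1})\in[1,R_n]$ under which the laws of the data with and without a bubble have total variation distance tending to zero, whatever the bubble dates.*

3. *Let $\alpha<1/2$. The rule is consistent if $\log R_n=o(n\log n)$. If $\log R_n\ge\theta n\log n$ for some $\theta>0$, both dates are unresolvable at scale $\lfloor\theta'n\rfloor$ for some $\theta'>0$ and all large $n$.*

**Remark 4.** Part 1 covers the assumptions of SW, with or without feedback, and does not need their Assumption 3 on variance estimation. Part 2 shows that exogeneity cannot be dropped from Theorem 4.1. Volatility that rises with the price level can hold the price near zero most of the time, so that past shocks no longer build up a signal. This is the volatility-induced stationarity of Conley et al. (1997).

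## 5 Conclusion

Under exogenous volatility, the growth of accumulated variance determines how accurately a bubble can be dated in the worst case. We found the exact growth rate at which consistent dating becomes impossible, and an estimator that is rate-optimal below it without tuning. For weak bubbles, feedback from prices to volatility lowers the limit drastically.

The results are theoretical, and neither the constants nor the exponent $1/7$ are optimized. We do not claim that the real-time delay is optimal. Like the dating model of SW, model (2) has one episode and no intercept or short-run dynamics. Under feedback, the factor $\log^2n$ and the case $\alpha=1/2$ remain open.

## A Appendix

### A.1 Proofs of Theorems 2.1 and 3.1

By (3), the variables $\xi_t=\operatorname{sgn}(Y_t-\rho_t)=\operatorname{sgn}(e_t)$ are independent fair signs. There are at most $n/k$ blocks of length $k$. Hence, for every $m>0$,

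$$
\sum_{\text{blocks }I:\ |I|\le m}e^{-\ell_{|I|}}\ \le\sum_{k=2^j\le m}\frac{\beta k}{4n}\ \le\ \frac{\beta m}{2n}. \tag{A.1}
$$

Let $E$ be the event that $|\sum_I\xi_t|\le h_{|I|}$ for all blocks. Hoeffding's inequality bounds each one-sided failure probability by $e^{-\ell_{|I|}}$, so $\mathbb P(E)\ge1-\beta$.

On $E$, any $y\ge\max_I\rho_t$ satisfies $S_I(y)\le\sum_I\xi_t\le h_{|I|}$. Thus $L_I\le\max_I\rho_t$. The bound for $U_I$ is symmetric, which proves Theorem 2.1.

It follows that $\bar L_t\le0$ until a bubble has begun, and that $\bar L_t\le\rho$ always. In particular $\hat\tau_e\ge\tau_e$. If $t\le\tau_f$, every block $I\subset(\hat\tau_e,t]$ lies in $B$, so $U_I\ge\rho\ge\bar L_t$. Hence $\hat\tau_f>\tau_f$. ∎

### A.2 Proof of Lemma 3.2

We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent real random variables have densities bounded by $K$, then any linear combination whose squared coefficients sum to one has density bounded by $\sqrt2K$.

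Given $\mathcal F_0$, $X_t$ is a constant plus a linear combination of $\varepsilon_1,\dots,\varepsilon_t$ whose squared coefficients sum to $W_t$. Therefore

$$
\mathbb P\big(|X_t|\le\eta\sqrt{W_t}\big)\le3K\eta,\qquad t\ge1. \tag{A.2}
$$

We may assume $\eta\le1$, since otherwise the claim is empty. Put $x_t=\log(V_t/V_{t-1})$ and $\Phi=\sum_I\varphi(x_t)$. Call $t$ *bad* if $|X_{t-1}|\le\eta\sqrt{V_{t-1}}$.

We have $\sigma_t^2/V_{t-1}=e^{x_t}-1$ and $\varphi\le1$. Every date that is not bad therefore satisfies $\min(\rho q_t,1)\ge\eta\varphi(x_t)$. By (A.2) and $W_t\ge V_t$, the sum of $\varphi(x_t)$ over bad dates in $I$ has mean at most $3K\eta\Phi$. Markov's inequality gives

$$
\mathbb P\big(A(I)<\eta\Phi/2\big)\le6K\eta .
$$

It remains to bound $\Phi$. With $b=1-\rho^2\ge0$,

$$
\varphi''(x)=\rho e^x(e^x-b)^{-5/2}\big(e^x/4+b/2\big)>0\qquad(x\ge0).
$$

Since $\sum_Ix_t=g(I)$, Jensen's inequality yields $\Phi\ge k\varphi(g(I)/k)$.

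If $k\ge N$, apply this bound to $\lfloor k/N\rfloor$ disjoint subintervals of length $N$. Together they cover at least $k/2$ dates. The function $\varphi$ is decreasing and $\varphi(\psi(N)/N)=(N+1)^{-1/2}$. By (5), $\Phi\ge k/\sqrt{8N}$. ∎

### A.3 Proof of Theorem 3.3

Define

$$
D_t^-=\operatorname{sgn}(Y_t-\rho_t+\rho/4),\qquad D_t^+=\operatorname{sgn}(\rho_t+\rho/4-Y_t).
$$

By (3), $D_t^\pm=\operatorname{sgn}(\rho q_t/4\mp e_t)$. The median condition and the lower bound on the density give

$$
\mathbb E[D_t^\pm\mid\mathcal F_{t-1}]\ \ge\ \frac2K\min\Big(\frac{\rho q_t}4,1\Big)\ \ge\ \frac{\min(\rho q_t,1)}{2K}. \tag{A.3}
$$

Call a block *informative* if $A(I)>4Kh_{|I|}$. The next lemma does not require exogeneity.

**Lemma A.1.** *With probability at least $1-2\beta$, the following holds simultaneously for all pairs of informative blocks $I\subset B$ and $I'\subset(\tau_f,n]$:*

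$$
\tau_e\le\hat\tau_e\le\max I,\qquad \tau_f<\hat\tau_f\le\max I' .
$$

*Proof.* The centered variables $D_t^\pm$ have conditional range at most two. By the Azuma–Hoeffding inequality, (A.1) and (A.3), with probability at least $1-\beta$,

$$
\sum_ID_t^\pm\ge\frac{A(I)}{2K}-h_{|I|}\qquad\text{for all blocks and both signs.}
$$

Intersect this event with $E$. Then $S_I(3\rho/4)=\sum_ID_t^->h_{|I|}$, so $L_I\ge3\rho/4$ and $\hat\tau_e\le\max I\le\tau_f$. Likewise $S_{I'}(\rho/4)=-\sum_{I'}D_t^+<-h_{|I'|}$, so $U_{I'}\le\rho/4<L_I$. Since $I'$ lies after $\hat\tau_e$, we get $\hat\tau_f\le\max I'$. Theorem 3.1 supplies the lower bounds. ∎

Each of the two windows in Theorem 3.3 contains a block $I$ of length $k'>k/4$, and $g(I)/k'\le4g/k$. Apply Lemma 3.2 with $\eta=16K\sqrt{2\ell_{k/4}/J}$. With probability at least $1-6K\eta$,

$$
\frac{A(I)}{\sqrt{k'}}>\frac\eta4\sqrt J=4K\sqrt{2\ell_{k/4}}\ge\frac{4Kh_{k'}}{\sqrt{k'}} .
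$$

Both blocks are thus informative outside an event of probability $12K\eta\le272K^2\sqrt{\ell_{k/4}/J}$. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.4

**A preliminary bound.** For each $t$, let $D_t$ be a nonrandom choice of $D_t^+$ or $D_t^-$. For an interval $I'$, let $\Delta(I')$ be the largest absolute sum of $D_t-\mathbb E[D_t\mid\mathcal F_{t-1}]$ over a subinterval of $I'$. Doob's inequality gives $\mathbb E\Delta(I')^2\le16|I'|$.

Fix $u\ge1$. For intervals $I,I'\subset(\tau_0,n]$ with $|I|=k$ and $|I'|\le uk$, we claim that

$$
\mathbb P\Big(\frac{A(I)}{2K}\le2\Delta(I')+u\sqrt k\Big)\le C_{K,u}\Big(\frac Nk\Big)^{1/3}. \tag{A.4}
$$

This is trivial if $k<N$. Otherwise use Lemma 3.2 with $\eta=(N/k)^{1/3}$. Outside an event of probability $6K\eta$,

$$
\frac{A(I)}{2K}\ge\frac{\sqrt k\,(k/N)^{1/6}}{12K}.
$$

Since $\mathbb E(2\Delta(I')+u\sqrt k)^2\le C_uk$, Markov's inequality proves (A.4).

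**Step 1: the estimated root.** Let $H=\{3\rho/4\le\bar L_n\le5\rho/4\}$. We show that $\mathbb P(H^c)\le C(N/n)^{1/7}$.

The set $B$ contains a block $I$ of length $k>\kappa n/4$, for which $h_k\le C\sqrt k$. By (A.3) and (A.4), $S_I(3\rho/4)=\sum_ID_t^->h_k$ except with probability $C(N/n)^{1/3}$. This gives the lower bound in $H$.

For the upper bound, put $m=n(N/n)^{1/7}$. By (A.1) and the argument of Section A.1, all blocks of length at most $m$ have $L_I\le\rho$, except with probability $\beta m/(2n)$. A block of length $k>m$ has $S_I(5\rho/4)\le-\sum_ID_t^+<0$, and hence $L_I\le5\rho/4$, except with probability $C(N/k)^{1/3}$. These last probabilities sum to at most

$$
C\sum_{k=2^j>m}\frac nk\Big(\frac Nk\Big)^{1/3}\le CnN^{1/3}m^{-4/3}=C(N/n)^{1/7}.
$$

**Step 2: overlap.** From now on, take $D_t=D_t^-$ on $B$ and $D_t=D_t^+$ elsewhere. On $H$ we have $\rho/4\le\bar L_n/2\le3\rho/4$. Hence

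$$
Z_t\ge D_t\quad(t\in B),\qquad -Z_t\ge D_t\quad(t\notin B). \tag{A.5}
$$

Suppose $H$ holds and $\tilde B=[\tilde\tau_e,\tilde\tau_f]$ is disjoint from $B$. Optimality in (6), together with (A.5) and (A.3), gives

$$
0\ge\sum_BZ_t-\sum_{\tilde B}Z_t\ge\sum_BD_t+\sum_{\tilde B}D_t\ge\frac{A(B)}{2K}-2\Delta((\tau_0,n]).
$$

By (A.4), this has probability at most $C(N/n)^{1/3}$.

**Step 3: localization.** Suppose $H$ holds and $\tilde B$ meets $B$. Then $[\tau_e,\tilde\tau_f]$ and $[\tilde\tau_e,\tau_f]$ are competitors in (6). By comparison with them and (A.5), an error of size $j\ge1$ in either date forces

$$
\sum_{t\in I_j}D_t\le0. \tag{A.6}
$$

Here, according to the date and the direction of the error, $I_j$ is

$$
[\tau_e-j,\tau_e),\qquad[\tau_e,\tau_e+j),\qquad(\tau_f-j,\tau_f]\qquad\text{or}\qquad(\tau_f,\tau_f+j].
$$

Fix one of these four families, keeping only intervals inside $(\tau_0,n]$. Let $k_i=2^i\lceil MN\rceil$ for $i\ge0$. If (A.6) holds for some $j\in[k_i,2k_i)$, then $A(I_{k_i})/(2K)\le\Delta(I')$, where $I'$ is the longest $I_j$ in that range. By (A.4), this has probability at most $C(2^iM)^{-1/3}$.

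Summing over $i$ and the four families, and adding Steps 1 and 2, bounds the probability in part 1 by $CM^{-1/3}+C(N/n)^{1/7}$. The event is empty unless $MN\le n$, so part 1 follows.

**Step 4: exact recovery.** Under the conditions of part 2, $N/n\to0$. With probability tending to one, $H$ holds, $\tilde B$ meets $B$, and $|\tilde\tau-\tau|<w_n$.

Use (A.2) with $\eta=(w_n\Lambda_n)^{-1/2}$. Outside an event of probability $3K(2w_n+1)\eta\to0$, every monitored date within $w_n$ of $\tau$ satisfies

$$
\rho q_t\ge z_n:=(\Lambda_n/w_n)^{1/2}\to\infty .
$$

At such a date, $D_t=1$ unless $|\varepsilon_t|\ge z_n/4$. These exceptions are independent and have probability $p_n\to0$. For $j<w_n$, (A.6) requires at least $j/2$ exceptions in $I_j$. The probability of this for some $j$, on either side of $\tau$, is at most $2\sum_{j\ge1}2^jp_n^{j/2}\to0$. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.2.** *Let $m$ be an integer with $1\le m<|B|$ and $m\le n-\tau_f$. In $\mathcal V(G)$, the origination date is unresolvable at scale $m$ if $G>\psi(m)$. The collapse date is unresolvable at scale $m$ if $G>\psi(m)+2|B|\log(1+\rho)$.*

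*Proof.* Let $T=[\tau_e,\tau_e+m)$ for origination and $T=(\tau_f,\tau_f+m]$ for collapse. The two date configurations differ only on $T$. Let $P_0$ be the one with a unit root on $T$, and $P_1$ the other. With $W_t$ computed under $P_0$, define a deterministic path recursively by

$$
\sigma_t=1\ \ (t\le\tau_0),\qquad \sigma_t^2=m\rho^2W_{t-1}\ \ (t\in T),\qquad \sigma_t=\zeta\ \ \text{otherwise}. \tag{A.7}
$$

The chain rule for Kullback–Leibler divergence gives

$$
\mathrm{KL}(P_0\|P_1)=\sum_{t\in T}\frac{\rho^2\,\mathbb E_0X_{t-1}^2}{2\sigma_t^2}=\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. No estimate is at distance less than $m/2$ from both candidate dates. The two error probabilities therefore sum to at least $1/2$.

It remains to check membership in $\mathcal V(G)$. Across $T$, $W_t$ grows by the factor $e^{\psi(m)}$. For origination, $W_t=V_t$ up to the end of $T$, so $\log(V_n/V_{\tau_0})\to\psi(m)$ as $\zeta\downarrow0$. For collapse,

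$$
V_{\tau_f+m}\le W_{\tau_f+m}\le e^{\psi(m)}(1+\rho)^{2|B|}V_{\tau_f}.
$$

In both cases the path lies in $\mathcal V(G)$ for small $\zeta$. ∎

We use three elementary facts.

- For $a\in(0,1]$, $a^2\psi(k)\le\psi(ak)\le a\psi(k)$.
- Since $\psi(k)\le k^2\rho^2$ and $G_n\ge1$, we have $m_n\ge1/\rho\to\infty$.
- Since $\psi(n)\ge(\log2)\,n\min(1,n\rho^2)$, we have $2|B|\log(1+\rho)\sim\Gamma_n=o(\psi(n))$.

**Part 1.** The first fact gives $m_n=o(n)$. Every path in $\mathcal V(G_n)$ has $N\le\lceil m_n\rceil$, so Theorem 3.4 gives the rate. Since $\psi(m_n/2)<G_n$, Lemma A.2 gives the lower bound.

For the real-time rule, apply Theorem 3.3 with $k=\lceil an\rceil$ for small fixed $a>0$. Put $p=4nG_n/(k\psi(n))\to0$. Once $p\le1$,

$$
e^{4g/k}-1\le(1+n\rho^2)^p-1\le pn\rho^2,\qquad\text{so}\qquad \frac1J\le\frac{4n^2}{k^2}\,\frac{G_n}{\psi(n)}+\frac1k .
$$

Also $\ell_{k/4}=\log(1/\beta_n)+O(1)$. Hence $\ell_{k/4}/J\to0$, and both delays are at most $k$ with probability tending to one. As $a$ is arbitrary, consistency follows.

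**Part 2.** For small $\theta'<\theta$ and large $n$, $\psi(\theta'n)+2|B|\log(1+\rho)<\theta\psi(n)$. Apply Lemma A.2.

**Part 3.** Suppose $G_n\le(1-\theta)\Gamma_n$. Then $N=o(n)$ uniformly over the class. Put $w_n=\lfloor\theta(r_f-r_e)n/4\rfloor$. For $t\ge\tau_f-w_n$,

$$
W_{t-1}\ge(1+\rho)^{2(|B|-w_n-1)}V_{\tau_0},\qquad\sigma_t^2\le e^{G_n}V_{\tau_0}.
$$

Thus $2\log\Lambda_n\ge(3\theta/4+o(1))\Gamma_n$, and Theorem 3.4(2) applies along every sequence of paths in the class.

Suppose instead that $(1+\theta)\Gamma_n\le G_n=o(\psi(n))$, and take $\theta'<\theta/(1+\theta)$. Then $\psi(\theta'm_n)+2|B|\log(1+\rho)<G_n$ for large $n$, and Lemma A.2 applies. ∎

### A.6 Proof of Proposition 4.2

Let $\tau=\lfloor nr_*\rfloor$. Take $\sigma_\tau=n^2$ and $\sigma_t=1$ otherwise, so that $\log(V_n/V_{\tau_0})=3\log n+O(1)$. Write $\tilde X_{j-1}$ for the demeaned regressors and $Q=\sum_{j\le\tau}\tilde X_{j-1}^2$. These do not involve $\varepsilon_\tau$, and

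$$
\tau(\hat\delta(\tau)-1)=\frac{\tau}{Q}\sum_{j<\tau}\tilde X_{j-1}\varepsilon_j+n^{3/2}\,\varepsilon_\tau\,\frac{\sqrt n\,\tau\tilde X_{\tau-1}}{Q}.
$$

The first term is $O_p(1)$ by standard unit-root theory. By Donsker's theorem, the last fraction converges in distribution to an almost surely nonzero variable. It is independent of the symmetric variable $\varepsilon_\tau$. The statistic therefore exceeds any $O(n)$ threshold with probability tending to $1/2$. ∎

### A.7 Proof of Theorem 4.3

Fix a small $a>0$. By Lemma A.1, consistency follows if each of the windows $[\tau_e,\tau_e+an)$ and $(\tau_f,\tau_f+an]$ contains an informative block with probability tending to one. Fix one window and a block $I=(s,s+k]$ in its first half with $k\ge an/9$. Since $\beta_n\ge1/n$, we have $h_j\le C\sqrt{j\log n}$ for all $j$.

For $t\ge\nu$, put $\Pi_t=\prod_{j=\nu+1}^t(1+\rho_j)\ge1$. Solving (2) gives $X_t=\Pi_t(X_\nu+M_t)$, so

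$$
|X_t|\ge|X_\nu|-|M_t|,\qquad M_t=\sum_{j=\nu+1}^t\frac{\sigma_j\varepsilon_j}{\Pi_j}. \tag{A.8}
$$

**Part 1.** By monotonicity, the convergence in (1) is uniform in $r$. Hence $\max_t\sigma_t^2=o_p(v_n)$, which gives the conditional Lindeberg condition. The martingale central limit theorem yields $X_{\tau_e-1}/\sqrt{v_n}\Rightarrow\mathcal N(0,r_e)$.

Take $\nu=\tau_e-1$ in (A.8). For every small $\eta>0$, the predictable variation satisfies

$$
\langle M\rangle_n\le V_{\tau_e+\lfloor\eta n\rfloor}-V_{\tau_e-1}+(1+\rho)^{-2\lfloor\eta n\rfloor}V_n=(\eta+o_p(1))v_n .
$$

Lenglart's inequality gives $\max_t|M_t|=o_p(\sqrt{v_n})$. Thus $\min_{t\ge\tau_e-1}|X_t|/\sqrt{v_n}$ is bounded away from zero in probability.

At least half the dates in $I$ have $\sigma_t^2\le2V_n/k=O_p(v_n/n)$. Therefore $A(I)/\min(n,n^{3/2}\rho)$ is bounded away from zero in probability. Since $\sqrt{n\log n}=o(\min(n,n^{3/2}\rho))$, the block is informative with probability tending to one.

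**Part 2, consistency.** We show that either the signal is adequate on most of $I$, or the price reaches a level at which a short block suffices. Write $R=R_n$ and put

$$
x=\frac{\log n}{\rho\sqrt n},\qquad b=\frac{R\log n}{\sqrt\rho}.
$$

For large $n$, $x\ge1$. Let $F$ be the even convex function with $F(0)=0$ and $F''(y)=x/(x^2+y^2)$. Then $0\le F(y)\le\pi|y|/2$.

If $q_t<x$, every $z$ within $\sigma_t$ of $(1+\rho_t)X_{t-1}$ has $|z|\le3x\sigma_t$. Since $\sigma_t\ge1$, such $z$ satisfy $F''(z)\ge1/(10x\sigma_t^2)$. Expand $F(X_t)$ about $(1+\rho_t)X_{t-1}$. The linear term has conditional mean zero and the remainder is nonnegative. Keeping the remainder only on $\{|\varepsilon_t|\le1\}$, and using $F((1+\rho_t)y)\ge F(y)$, we obtain

$$
\mathbb E[F(X_t)\mid\mathcal F_{t-1}]\ge F(X_{t-1})+\frac{c_0}x\,\mathbf 1\{q_t<x\}.
$$

Let $\nu=\inf\{t\in[s,s+k]:|X_t|\ge b\}$ and $\nu'=\min(\nu,s+k)$. On $\{\nu'>s\}$ we have $|X_{\nu'}|\le2b+R\max_t|\varepsilon_t|$, and this bound has mean $O(b)$. Optional stopping gives

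$$
\mathbb E\,\#\{t\in(s,\nu']:q_t<x\}\le Cbx=Cn\,\frac{R\log^2n}{(n\rho)^{3/2}}=o(n).
$$

With probability tending to one, at least one of the following cases therefore occurs.

*Case 1: at least half the dates in $I$ have $q_t\ge x$.* Then $A(I)\ge k\log n/(2\sqrt n)$, so $I$ is informative for large $n$.

*Case 2: $\nu\le s+k$.* Put $d=\lceil1/\rho\rceil=o(n)$, so that $(\nu,\nu+4d]$ lies in the window. By (A.8) and the martingale maximal inequality, $|X_t|\ge b/2$ throughout $[\nu,\nu+4d]$, except with conditional probability at most $16dR^2/b^2=O(\log^{-2}n)$. The interval $(\nu,\nu+4d]$ then contains a block $I'$ of length greater than $d$ on which $\rho q_t\ge\sqrt\rho\,\log n/2$. Hence $A(I')/\sqrt{|I'|}\ge(\log n)/2$, and $I'$ is informative for large $n$. Lemma A.1 applies to this random block because it holds for all blocks at once.

**Part 2, impossibility.** Decreasing $R$ if necessary, assume $R\le n^2$. Choose $\eta=\eta_n\to0$ with $\eta\ge1/\log n$ and $\eta^2R/(n\rho)^{3/2}\to\infty$. Redefine

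$$
x=\frac\eta{\rho\sqrt n},\qquad b=\frac n{x\eta},\qquad F(y)=\sqrt{x^2+y^2},\qquad \sigma_t=\min\Big(R,\frac{F(X_{t-1})}x\Big).
$$

Then $\sigma_t\in[1,R]$. For large $n$, $x$ exceeds a positive power of $n$, and $x\le\sqrt n\le b$. We work under the law $P_0$ without a bubble, so that $X_t$ is a martingale.

Expand $F(y+\sigma_t\varepsilon_t)$ about $y=X_{t-1}$. The function $F$ is 1-Lipschitz and $F''=x^2/F^3$. If $|\varepsilon_t|\le x/2$, then $F\ge F(y)/2$ along the segment, and the remainder is at most

$$
\frac{4\sigma_t^2\varepsilon_t^2x^2}{F(y)^3}\le\frac{4\varepsilon_t^2}x .
$$

Otherwise the remainder is at most $2R|\varepsilon_t|$. By the Gaussian tail bound, this case contributes at most $1/x$ to the mean for large $n$. Thus $\mathbb E_0F(X_n)\le x+5n/x\le6n/x$. Since $F(X_t)$ is a nonnegative submartingale, Doob's inequality gives

$$
P_0\big(\max_t|X_t|\ge b\big)\le6\eta. \tag{A.9}
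$$

Let $\nu$ be the first time that $|X_t|\ge b$, capped at $n$. Then $|X_\nu|\le b(1+2\max_t|\varepsilon_t|/x)$, so $\mathbb E_0X_\nu^4\le Cb^4$. We also have

$$
\mathbb E_0[X_t^4-X_{t-1}^4\mid\mathcal F_{t-1}]\ge6X_{t-1}^2\sigma_t^2,\qquad q_t^2\le x^2+\frac{X_{t-1}^2\sigma_t^2}{R^4}.
$$

The second inequality follows by considering $\sigma_t<R$ and $\sigma_t=R$ separately. Optional stopping now yields

$$
\mathbb E_0\sum_{t\le\nu}\rho^2q_t^2\le n\rho^2x^2+\frac{C\rho^2b^4}{R^4}=\eta^2+C\Big(\frac{(n\rho)^{3/2}}{\eta^2R}\Big)^4\to0. \tag{A.10}
$$

The log-likelihood ratio of any bubble window $B$ against $P_0$ is

$$
\lambda_B=\sum_{t\in B}\big(\rho q_te_t-\rho^2q_t^2/2\big).
$$

By (A.10), this sum stopped at $\nu$ tends to zero in $L^1(P_0)$, uniformly in $B$. By (A.9), $P_0(\nu=n)\to1$. The total variation distance $\mathbb E_0(1-e^{\lambda_B})_+$ therefore tends to zero uniformly in $B$.

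**Part 3.** For a standard Gaussian $\varepsilon$ and all real $y$,

$$
\mathbb E\log|y+\varepsilon|\ge\log^+|y|-C .
$$

For $|y|\le1$ this follows from the bounded density. For $|y|>1$ it follows because the density of $1+\varepsilon/y$ on $[-1/2,1/2]$ is bounded uniformly in $y$.

Since $|X_t/X_{t-1}|=|(1+\rho_t)q_t+e_t|/q_t$, we get

$$
\mathbb E\big[\log|X_t|-\log|X_{t-1}|\ \big|\ \mathcal F_{t-1}\big]\ge\log^+(1/q_t)-C,\qquad t\ge2 .
$$

Moreover $\mathbb E\log|X_1|\ge-C$ and $\mathbb E\log|X_n|\le\log(n2^nR_n)$. Summing over $t$,

$$
\mathbb E\sum_{t=2}^n\log^+(1/q_t)\le Cn+\log R_n=o(n\log n).
$$

Fix $\gamma\in(0,1/2-\alpha)$. Only $o_p(n)$ dates have $q_t<n^{-\gamma}$. With probability tending to one, $A(I)\ge c_0n^{1-\alpha-\gamma}$, and so $I$ is informative.

For the converse, use the paths (A.7) with $\zeta=1$ and $m=\lfloor\theta'n\rfloor$. The divergence calculation in Lemma A.2 is unchanged. Since $m\rho^2\to\infty$, for large $n$ these paths satisfy

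$$
1\le\sigma_t^2\le n4^ne^{\psi(m)},\qquad \psi(m)\le\theta'n\log(1+n).
$$

They lie in $[1,R_n]$ when $\theta'$ is small enough. ∎
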